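# Mixed-Integer Optimization with Convex Black-Box Equalities: Evaluation Bounds in Terms of the Smallest Certificate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bounded mixed-integer linear problems with additional equalities given by convex or concave black-box functions of at most $k$ variables, where $k$ is fixed. The black boxes return exact values and subgradients, for which a bound is known. Gugat et al. proved finite termination of a decomposition method for a class of monotone univariate functions. We give a method that terminates for every $k$, and we bound its effort in terms of $\sigma$, the smallest number of evaluations with which the master problem could settle the given instance with a margin of half the tolerance. Up to logarithmic factors, the method solves $\sigma$ master problems and evaluates each function $\sigma^{\alpha}$ times, where $\alpha=(\lceil k/2\rceil+1)/2$. Other computations are not counted. For $k\le2$ the bound is nearly linear. Among methods whose conclusions are always valid, the exponent $3/2$ is optimal for $k=4$, and no exponent works for all $k$. The case $k=2$ covers stationary subsonic flow of an ideal gas in networks with cycles.

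*Mathematics Subject Classification.* 90C11, 90C26, 90C60, 52C45.

*Key words and phrases.* Mixed-Integer Optimization, Simulation Based Optimization, Decomposition Method, Oracle Complexity.

## 1. Introduction

Many mixed-integer nonlinear problems (MINLPs) contain relations that are available only through a simulation. A natural approach is to enclose the graph of each such relation in a union of polyhedra, to solve the resulting mixed-integer linear problem (MIP), and to tighten the enclosure by further simulation runs.

Gugat, Leugering, Martin, Schmidt, Sirvent, and Wintergerst [12] developed such a method for univariate functions that are strictly monotone, strictly convex or concave, and differentiable with bounded derivative. Their main result, Theorem 2, is finite termination with an approximate global solution or a proof of infeasibility. Later work covers Lipschitz functions of several variables and gives worst-case iteration bounds [11, 19, 20].

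These bounds reflect the cost of approximating every function on its whole domain. The purpose of decomposition is to avoid that cost, since a few well-placed evaluations may settle a given instance. Their location depends on the unknown functions, however. We ask how many evaluations are needed when a small set of this kind exists but is not known.

We obtain three results. First, we extend the termination theorem of [12] to convex functions of $k$ variables with bounded subgradients, without monotonicity, strict convexity, or differentiability. We bound the number of evaluations by a power of the smallest certificate size, up to logarithmic factors. Second, for $k\le2$ this power is one. If any certifying method proves a lower bound for the problem relaxed by the tolerance, then ours proves it for the original problem with nearly as few evaluations per function as that method uses in total. Third, no certifying method has such a guarantee for $k\ge4$, and for $k=4$ our exponent $3/2$ is best possible.

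Section 2 describes the problem and the method and reviews related work. Section 3 proves the upper bounds. Section 4 compares the method with that of [12] and treats gas networks. The lower bounds follow in Section 5, and Section 6 lists what remains open.

## 2. Problem Statement and Algorithm

Let $X$ be defined by finitely many linear constraints, finite variable bounds, and integrality conditions. For each $d$ in a finite set $\mathcal D$, let $x_{d_1}$ be a subvector of $x$ with $k_d$ components, $1\le k_d\le k$, and let $x_{d_2}$ be a further component. After scaling, $x_{d_1}$ ranges in $B_d=[-1,1]^{k_d}$. Constants in $O(\cdot)$ depend only on $k$.

**Assumption 1.** *Each $f_d:B_d\to\mathbb R$ is convex. An evaluation at $z\in B_d$ returns $f_d(z)$ and a subgradient $g_d(z)$. A number $\Lambda$ is known such that $|f_d(z)|\le\Lambda$ and $\|g_d(z)\|_\infty\le\Lambda$ for all $d$ and $z$.*

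In particular, $|f_d(z)-f_d(z')|\le\Lambda\|z-z'\|_1$. Concave functions are included by a change of sign. In the setting of [12], $\Lambda$ can be read off at the endpoints of the intervals. Our problem is

$$
v^*=\min\{c^\top x:\ x\in X,\ \ x_{d_2}=f_d(x_{d_1})\text{ for all }d\in\mathcal D\},\tag{1}
$$

with $v^*=\infty$ if it is infeasible. We fix a tolerance $0<\delta\le\Lambda$.

**Definition 1.** *A point $x\in X$ is $\delta$-feasible if $|x_{d_2}-f_d(x_{d_1})|\le\delta$ for all $d$. It is a $\delta$-solution if, in addition, $c^\top x\le v^*$.*

The tolerance $\varepsilon$ of [12] bounds the squared distance to the graph. After the bound tightening used there, a $\sqrt\varepsilon$-solution meets that criterion.

We begin with the master problem. Let $S_d$ be the set of points at which $f_d$ has been evaluated. We omit $d$ when a single function is considered. With the tangents $\tau_z(x)=f(z)+g(z)^\top(x-z)$, put

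$$
L(x)=\max_{z\in S}\tau_z(x),\qquad
U(x)=\min\Big\{\sum_{z\in S}\mu_zf(z):\ \mu\ge0,\ \sum_z\mu_z=1,\ \sum_z\mu_zz=x\Big\},
$$

where $\max\emptyset=-\infty$ and $\min\emptyset=\infty$. Then $L\le f\le U$, so the master problem

$$
\min\{c^\top x:\ x\in X,\ \ L_d(x_{d_1})\le x_{d_2}\le U_d(x_{d_1})\text{ for all }d\}\tag{2}
$$

is a relaxation of (1). If $S$ contains the vertices of $B$, then $U$ is a maximum of finitely many affine pieces on $B$. Problem (2) is then a MIP with one binary variable per piece. For $k=1$ it is the relaxation used in [12].

**Definition 2.** *Let $\gamma\in\mathbb R\cup\{\infty\}$. Finite sets $S_d^*\subseteq B_d$, with associated functions $L_d^*,U_d^*$, form a $\gamma$-certificate if every $x\in X$ with $c^\top x\le\gamma$ and*

$$
L_d^*(x_{d_1})-\delta/2\le x_{d_2}\le U_d^*(x_{d_1})+\delta/2\quad\text{for all }d\tag{3}
$$

*is $\delta$-feasible. The smallest size $\sum_d|S_d^*|$ of a $\gamma$-certificate is denoted by $\sigma(\gamma)$.*

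A certificate may be chosen with full knowledge of the instance. The algorithm knows neither a certificate nor its size.

We now turn to the subproblem. Let

$$
M=\lceil(8k+4)\Lambda/\delta\rceil,\qquad G=\{i/M: i\in\mathbb Z,\ |i|\le M\}.
$$

Each function has two *sides*. A side is a copy of $\mathbb R^{k_d+1}$ with a finite set $\Gamma$ of *candidates*.

- **Upper side.** Its points are pairs $(x,u)$, and $\Gamma=G^{k_d}\times\Lambda G$. A point is *confirmed* if $x\in B$ and $u\ge U(x)$. A candidate is *dead* if $u<L(x)$. To *test* $(x,u)$, we evaluate $f$ at $x$.
- **Lower side.** A point $(s,b)$ stands for the function $a(x)=s^\top x-b$. The candidates are those with $s\in(\Lambda G)^{k_d}$, $b\in(\Lambda/M)\mathbb Z$, and $|b|\le(k+2)\Lambda$. A point is *confirmed* if $a\le L+\delta/4$ on $B$. A candidate is *dead* if $a(z)>f(z)$ for some $z\in S$. To *test* $a$, we apply $\lceil3k\ln(16k\Lambda/\delta)\rceil$ steps of the center-of-gravity method to minimize $f-a$ over $B$.

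All evaluated points are added to $S$. Hence confirmed points stay confirmed and dead candidates stay dead. The other candidates are *live*. Note that $\log|\Gamma|=O(\log(2\Lambda/\delta))$.

A *lower halfspace* is the set of points strictly below a nonvertical hyperplane, and a *trace* is its intersection with $\Gamma$. A *centerpoint* of a finite weighted set $A\subset\mathbb R^{k_d+1}$ is a point of $\operatorname{conv}A$ such that every halfspace containing it carries at least the fraction $1/(k+2)$ of the weight. Centerpoints always exist [17, Section 1.4].

The subproblem receives nonnegative rational weights $\omega$ on the candidates of one side. A trace is *pending* if its live candidates have total weight greater than one and its convex hull contains no confirmed point.

**Subproblem.** While there is a pending trace, choose a set $A$ of live candidates that maximizes

$$
\min\left\{\frac{\omega(A)}{\text{total live weight}},\ \frac{\text{number of pending traces containing }A}{\text{number of pending traces}}\right\},\tag{4}
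$$

and test a centerpoint of $A$.

It remains to connect the two problems. Let $y$ solve (2), and let $\ell$ be a piece of $U_d$ that is active at $y_{d_1}$. On the upper and the lower side of $d$, respectively, define

$$
H(y)=\{(x,u):u<\ell(x)\},\qquad H(y)=\{a:a(y_{d_1})>y_{d_2}+\delta/4\}.\tag{5}
$$

Both are lower halfspaces. Neither contains a point that is confirmed when (2) is solved, because $\ell\le U_d$ and $y_{d_2}\ge L_d(y_{d_1})$.

**Algorithm 1.**

*Input:* Problem (1), $\Lambda$, and $\delta$. *Output:* A $\delta$-solution or the statement that (1) is infeasible.

Evaluate each $f_d$ at the vertices of $B_d$, and set $\omega_0\equiv1/|\Gamma|$ on every side. Then, for $i=1,2,\dots$:

1. Solve (2). If it is infeasible, return "infeasible". Otherwise let $y^i$ be a solution and form the halfspaces (5).
2. Evaluate each $f_d$ at $y^i_{d_1}$. If $y^i$ is $\delta$-feasible, return it.
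3. On every side, set $\omega_i(q)=\sum_{j<i}\omega_j(q)$ for the live candidates $q\in H(y^i)$, and $\omega_i(q)=0$ for all others.
4. Let $p$ be the largest power of two dividing $i$. On every side, solve the subproblem for the *block* $\omega_{i-p+1}+\dots+\omega_i$.

We close the section with related work. The methods of [10, 11, 19, 20] need Lipschitz continuity in place of convexity. The iteration bound of [11, Theorem 3.7] has order $\delta^{-k}$ for the best parameter choice. Approximating a convex function everywhere takes order $\delta^{-1/2}$ evaluations for $k=1$ [18]. For convex bodies in $\mathbb R^{k+1}$, the order is $\delta^{-k/2}$ up to logarithms [8]. These are worst-case results. Instance-wise bounds are known for certified maximization of a Lipschitz function [2, 21].

The closest instance-wise result for convex sets that we know is due to Har-Peled, Jones, and Rahul [14]. They classify $n$ points in the plane against a convex body, using a number of oracle queries within a factor $O(\log^2n)$ of an instance-wise lower bound. The plane corresponds to $k=1$. Their bound in $\mathbb R^3$ depends instead on the largest subset in convex position. They also query centerpoints.

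The doubling of weights in Step 3 comes from polytope approximation [7] and online set covering [1]. The block structure in Step 4 is the logarithmic method of [3]. The difficulty here is that the admissible candidates are unknown. Rule (4) ensures that either outcome of a test makes progress, which we show using an incidence bound of Chan and Har-Peled [6].

## 3. Convergence Results

We first bound the cost of one subproblem. Theorem 1 then relates the master solutions to an arbitrary certificate, and Theorem 2 combines the two. Throughout,

$$
m=\lceil k/2\rceil,\qquad \alpha=(m+1)/2.
$$

**Lemma 1.** *After a test of $q\in\operatorname{conv}\Gamma$, either $q$ is confirmed or some halfspace containing $q$ contains no live candidate.*

*Proof.* On the upper side, let $q=(x,u)$. If $u\ge f(x)$, then $q$ is confirmed. Otherwise take the lower halfspace bounded by $\tau_x$.

On the lower side, let $q=a$. After $N$ steps of the center-of-gravity method on a continuous convex function with oscillation $D$, the best value is within $D(1-1/e)^{N/k}$ of the minimum [5, Theorem 2.1]. Let $L$ be the lower function after the test. The run for $f-a$ is also a valid run for $L-a$, since both admit the same values and subgradients at the queried points. The oscillation of $L-a$ is at most $4k\Lambda$. Hence some queried point $z$ satisfies

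$$
f(z)-a(z)\le\min_B(L-a)+\delta/4.
$$

If $f(z)\ge a(z)$, then $a$ is confirmed. Otherwise take the halfspace $\{a':a'(z)>f(z)\}$. □

The next lemma restates the bound of [6] for halfspaces. We include a proof because we need its dependence on $t$. The proof uses the *shallow cutting lemma* [16]: for $N$ lower halfspaces in $\mathbb R^{k+1}$ and $2\le h\le N$, the points lying in at most $2h$ of them can be covered by $C(N/h)^m$ possibly unbounded simplices, each with its interior crossed by at most $h/2$ bounding hyperplanes. Here $C\ge1$ depends only on $k$.

**Lemma 2.** *There is $\kappa=\kappa(k)>0$ with the following property. Suppose that $N$ points and $N$ lower halfspaces in $\mathbb R^{k+1}$, with repetitions allowed, have at least $\eta N^2>0$ containments. Then, for some $t\ge\kappa\eta^\alpha N$, there are $t$ of the points that all lie in the same $t$ halfspaces.*

*Proof.* A small perturbation puts the configuration in general position without changing the bipartite containment graph. We show that if this graph has no complete bipartite subgraph $K_{t,t}$, then it has

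$$
O\big(N^2(t/N)^{1/\alpha}\big)\tag{6}
$$

edges. The lemma follows by applying (6) to the smallest such $t$, which is at least two.

Consider an induced subgraph with $N'$ halfspaces, and let $2t\le h\le N'$. Cover the points of degree in $(h,2h]$ by a shallow cutting. The points in one simplex have more than $h/2\ge t$ common neighbors, so there are fewer than $t$ of them. Thus at most $Ct(N'/h)^m$ points have degree in $(h,2h]$. This is trivially true for $h>N'$ as well. Summing over $h,2h,4h,\dots$ gives, for all $h\ge2t$:

(a) At most $2Ct(N'/h)^m$ points have degree greater than $h$.

(b) If $m\ge2$, these points are incident to at most $4Cth(N'/h)^m$ edges.

The relation $u<s^\top x-b$ is symmetric in $(x,u)$ and $(s,b)$. Hence (a) and (b) also hold with points and halfspaces interchanged.

Let $m=1$. Applying (a) to the larger class shows that every nonempty induced subgraph has a vertex of degree at most $4Ct$. Deleting such vertices one at a time gives (6).

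Let $m\ge2$, and put $\rho=(N/t)^{1/(m+1)}$ and $h=t\rho^m=N/\rho$. The bound (6) is $O(h^2)$, which is trivial if $\rho<2$. Assume $\rho\ge2$. By (b), the points of degree greater than $h$ contribute $O(h^2)$ edges.

The remaining points lie in $O(\rho^m)$ simplices of a shallow cutting, and those in one simplex have at most $3h/2$ neighbors altogether. We can therefore split them into $O(\rho^m)$ groups, each with at most $2t\rho$ points and at most $3h/2$ neighbors. In one group, the halfspaces containing at most $2t$ of its points contribute at most $3th$ edges. By the dual form of (b), the others contribute $O(t^2\rho^m)=O(th)$ edges. The total is $O(\rho^mth)=O(h^2)$. □

**Proposition 1.** *Let $\omega(\Gamma)\le W$ with $W\ge1$. The subproblem stops after $O(W^\alpha\log(2W|\Gamma|))$ tests. From then on, every lower halfspace without a confirmed point has live $\omega$-weight at most one.*

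*Proof.* Consider one step. For a suitable $N$, take $N$ copies of live candidates in proportion to their weights. Choose one halfspace for each pending trace and repeat these equally often to obtain $N$ halfspaces. Each contains at least $N/W$ of the points. Lemma 2 in dimension $k_d+1$, whose exponent is at most $\alpha$, shows that the maximum of (4) is at least $\beta=\kappa(k_d)W^{-\alpha}$.

If the tested centerpoint is confirmed, all traces containing $A$ cease to be pending. The number of pending traces is then multiplied by at most $1-\beta$. Otherwise, by Lemma 1, the live weight is multiplied by at most $1-\beta/(k+2)$.

Neither quantity ever increases, and both are at least one while the loop runs. Initially they are $O(|\Gamma|^{k+1})$ and at most $W$, respectively. This bounds the number of tests. The second claim holds because a halfspace contains the convex hull of its trace. □

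Certificates always exist. The proof is the classical packing argument of [4, 9], in the greedy form of [15].

**Lemma 3.** *For every $\gamma$, we have $\sigma(\gamma)\le\sigma(\infty)=O\big(\sum_d(\Lambda/\delta)^{k_d/2}\big)$.*

*Proof.* It suffices to achieve $f-\delta/2\le L\le U\le f+\delta/2$ for each function. Put $\eta=\delta/(2k)$. Suppose that points $z_i$ with subgradients $s_i$, $\|s_i\|_\infty\le\Lambda$, satisfy

$$
(s_i-s_l)^\top(z_i-z_l)>\eta\quad\text{for all }i\ne l.\tag{7}
$$

The points $z_i+s_i/\Lambda$ lie in $2B$ and have mutual distances greater than $2\sqrt{\eta/\Lambda}$. Hence there are $O((\Lambda/\delta)^{k_d/2})$ of them. Moreover, (7) holds for a pair whenever one of its two subgradient inequalities has slack greater than $\eta$.

For $L$, keep adding points at which $f-L>\eta$. These points satisfy (7).

For $U$, add the vertices of $B$ and treat the faces $F$ by increasing dimension $j$. Inductively, $U-f\le(j-1)\eta$ on the relative boundary of $F$. While $U-f>j\eta$ somewhere on $F$, take a piece $\ell$ of $U$ active there and add a maximizer $z$ of $\ell-f$ over $F$. Since $\ell\le U$, the point $z$ is relatively interior. Thus the slope $s$ of $\ell$ along $F$ is a subgradient of $f|_F$ at $z$, and $\|s\|_\infty\le\Lambda$. Every earlier point $z'\in F$ satisfies

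$$
f(z')\ge\ell(z')>f(z)+s^\top(z'-z)+\eta.
$$

So the points added for $F$ satisfy (7). □

**Theorem 1.** *For every $\gamma$ there are at most $(2^k+1)\sigma(\gamma)$ candidates over all sides, called targets, with the following properties. No target is ever dead. If a master solution $y$ satisfies $c^\top y\le\gamma$ and is not $\delta$-feasible, then on some side $H(y)$ contains a target.*

*Proof.* Take a smallest $\gamma$-certificate, and let $z\in S_d^*$.

On the upper side, choose a cube of the grid $G^{k_d}$ containing $z$. For each corner $z'$, let $u'$ be $f(z')$ rounded up to $\Lambda G$, and make $(z',u')$ a target. Then

$$
f(z')\le u'\le f(z)+(k+1)\Lambda/M\le f(z)+\delta/4.
$$

On the lower side, write $\tau_z(x)=s^\top x-b$, where $|b|\le(k+1)\Lambda$. Round the entries of $s$ to $\Lambda G$, and round $b+k\Lambda/M$ up to a multiple of $\Lambda/M$. This gives a target $a_z$ with

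$$
\tau_z-\delta/4\le\tau_z-(2k+1)\Lambda/M\le a_z\le\tau_z\le f\quad\text{on }B.
$$

The inequalities $u'\ge f(z')$ and $a_z\le f$ show that targets stay live.

By Definition 2, $y$ violates (3) for some $d$. Suppose first that $y_{d_2}>U_d^*(y_{d_1})+\delta/2$. In the convex combination defining $U_d^*(y_{d_1})$, express each $z$ through the corners of its cube. This gives a convex combination $(y_{d_1},u)$ of upper targets with

$$
u<y_{d_2}\le U_d(y_{d_1})=\ell(y_{d_1}).
$$

This point lies in the halfspace $H(y)$, and hence so does one of the targets.

Otherwise $\tau_z(y_{d_1})>y_{d_2}+\delta/2$ for some $z\in S_d^*$. Then $a_z\in H(y)$ on the lower side. □

**Theorem 2.** *Under Assumption 1, Algorithm 1 terminates with a $\delta$-solution or with a correct statement of infeasibility. Moreover, let $\gamma\in\mathbb R\cup\{\infty\}$, $\sigma=\sigma(\gamma)$, and $\lambda=\log_2(2(\sigma+1)\Lambda/\delta)$. After*

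$$
O(1+\sigma\lambda)\ \text{ master problems}\quad\text{and}\quad O(1+\sigma^\alpha\lambda^{2\alpha+3})\ \text{ evaluations of each }f_d,
$$

*the algorithm has terminated or has obtained a master value greater than $\gamma$. For $\gamma=v^*$, these bounds apply to the entire run.*

*Proof.* Any output is correct because (2) is a relaxation of (1). For the same reason, no master value exceeds $v^*$.

Fix a side and an iteration $i$. The binary expansion of $i-1$ splits $\omega_1+\dots+\omega_{i-1}$ into at most $\log_2i$ blocks, each of which has already been passed to the subproblem. The halfspace $H(y^i)$ contains no confirmed point at the time of Step 1. By Proposition 1, it has live weight at most one under each block. Including $\omega_0$, we obtain

$$
\omega_i(\Gamma)\le1+\log_2i.\tag{8}
$$

Suppose that $y^1,\dots,y^T$, $T\ge1$, have objective value at most $\gamma$ and are not $\delta$-feasible. By Theorem 1, each of these iterations doubles the accumulated weight of one of at most $P=(2^k+1)\sigma$ targets. In particular, $\sigma\ge1$.

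Let $N$ be the largest $|\Gamma|$. A target starts with weight at least $1/N$. By (8), its weight just before a doubling is at most $1+\log_2T\le T$. It is thus doubled at most $\log_2(2NT)$ times, and

$$
T\le P\log_2(2NT)\le P\log_2(4NP)+T/2.
$$

Hence $T=O(\sigma\lambda)$. With $\gamma=\infty$ and Lemma 3, this also proves termination.

It remains to count evaluations, using $1+\log_2T=O(\lambda)$. On each side, the first $T$ iterations create at most $T/p$ blocks of length $p$, and there are $O(\lambda)$ possible lengths. By (8), a block of length $p$ has weight $O(p\lambda)$. By Proposition 1, it requires $O((p\lambda)^\alpha\lambda)$ tests of $O(\lambda)$ evaluations each. Since $(T/p)p^\alpha\le T^\alpha$, the total is

$$
O(T^\alpha\lambda^{\alpha+3})=O(\sigma^\alpha\lambda^{2\alpha+3}).
$$

The initialization and Step 2 add $O(1+T)$ evaluations per function. □

To compare with other methods, we call a method *certifying* if its conclusions hold for all continuous convex functions consistent with the values and subgradients it has received. Algorithm 1 is certifying.

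**Lemma 4.** *If $x\in B$ and $L(x)\le u\le U(x)$, then some consistent continuous convex function takes the value $u$ at $x$.*

*Proof.* If $u\le f(x)$, take $\max\{L,\ f-f(x)+u\}$. Otherwise, linear programming duality gives an affine function $\ell$ with $\ell\le f$ on $S$ and $\ell(x)=u$, and we take $\max\{f,\ell\}$. Both functions agree with $f$ on $S$ and are at least $L$, so the received subgradients remain valid. □

**Corollary 1.** *Let Assumption 1 hold with $k\le2$. Suppose that some certifying method shows, with $s\ge1$ evaluations in total, that no $\delta$-feasible point has objective value at most $\gamma$. Then Algorithm 1 shows that no feasible point has objective value at most $\gamma$ after $O(s\log^5(2s\Lambda/\delta))$ evaluations of each function.*

*Proof.* Let $S_d^*$ be the points evaluated by that method. By Lemma 4, a point of $X$ satisfying (3) is $\delta$-feasible for some consistent functions. Hence no such point has value at most $\gamma$, and $\sigma(\gamma)\le s$. Apply Theorem 2 with $\alpha=1$. If the algorithm returns a $\delta$-solution, then its value, which is the master value, exceeds $\gamma$. □

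The comparison has two limits. The other method has to exclude $\delta$-feasible points, while ours excludes feasible ones, although this margin enters only logarithmically. Also, the corollary concerns lower bounds and infeasibility. A lucky method can verify a guessed feasible point with one evaluation per function, whereas our complete run is governed by $\sigma(v^*)$.

## 4. Applications

### 4.1. An Instance with a Two-Point Certificate

The projection method of [12] satisfies no bound like that of Theorem 2. Let $\delta=\sqrt\varepsilon\le1/16$ and $f(x)=2x-x^2/2$, and consider

$$
\min\{x:\ u=f(x),\ \ u=2x-8\delta,\ \ x\in[0,1],\ \ u\in[-1,2]\}.
$$

The function $f$ meets the assumptions of [12]. On the line $u=2x-8\delta$ we have $f(x)-u=8\delta-x^2/2$, so the optimal value is $v^*=4\sqrt\delta$.

**Proposition 2.** *On this instance, the method of [12] needs more than $\varepsilon^{-1/4}/16$ iterations. Algorithm 1, applied with $\Lambda=2$ after scaling and a change of sign, needs $O(\log(1/\varepsilon))$ iterations and $O(\log^5(1/\varepsilon))$ evaluations.*

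*Proof.* The chord of $f$ over $[0,v^*]$ lies $8\delta(1-x/v^*)$ above the line. If this quantity is at most $\delta/2$ and $0\le x\le v^*$, then

$$
0\le f(x)-u=8\delta\big(1-(x/v^*)^2\big)\le\delta.
$$

Thus $\{0,v^*\}$ is a $v^*$-certificate, and Theorem 2 gives the second claim.

For the first, let $a$ be the largest breakpoint below $1$, and suppose that $a+32\delta\le2\sqrt\delta$. The last chord lies $(x-a)(1-x)/2$ below $f$, which is at least $8\delta$ at $x=a+32\delta$. The corresponding point on the line is therefore feasible for the master problem.

Hence the master solution has $x\le a+32\delta$ and lies at least $6\delta$ below the graph. Its distance to the graph is at least $6\delta/\sqrt5>\delta$, so the method continues. By [12, Lemma 1(b)], the new breakpoint is at most $x$. Since $a$ starts at zero, iteration $i$ is not the last whenever $32\delta i\le2\sqrt\delta$. □

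### 4.2. Gas Networks with Cycles

The gas model in [12] is restricted to trees, where the flows are known in advance. With cycles, each pipe law depends on both pressure and flow. For an ideal gas this law is jointly convex, a property exploited by Habeck, Pfetsch, and Ulbrich [13]. We give the short argument.

Let $q\ge0$ be the mass flux, $\nu$ the speed of sound, and $\theta$ the friction coefficient. With position measured upstream from the outlet, the stationary momentum equation is

$$
p'=\psi(p,q):=\frac\theta2\,\frac{\nu^2q^2p}{p^2-\nu^2q^2}.
$$

On the subsonic cone $\nu q<p$, the function $\psi$ is a positive multiple of the perspective of $s\mapsto s^2/(1-s^2)$, evaluated at $(\nu q,p)$. It is therefore convex. It is also nonnegative and nonincreasing in $p$, so solutions exist along the whole pipe and stay subsonic.

A convex combination $(\bar p,\bar q)$ of two solutions satisfies $\bar p'\ge\psi(\bar p,\bar q)$. By the comparison principle, $\bar p$ dominates the solution with the combined data. Hence the inlet pressure is a smooth convex function of outlet pressure and flux on every box inside the cone.

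One binary variable per pipe selects the flow direction. With the mixed-integer linear models of [12] for the other network elements, we obtain Problem (1) with $k=2$ on an arbitrary network. Corollary 1 thus applies. This argument does not cover the real-gas law of [12].

## 5. Lower Bounds

We now show that a small certificate can be hard to find when $k\ge4$. The construction uses the standard quadratic lifting, which turns point–line incidences into point–halfspace incidences in $\mathbb R^5$; see [6]. The choice of the returned subgradients is part of the instance.

**Theorem 3.** *Let $r\ge1$ be an integer and $k\ge(r^2+5r+2)/2$. For every certifying method, possibly randomized, and all sufficiently large $n$, there is an infeasible instance satisfying Assumption 1 with $|\mathcal D|=1$, $\delta=1$, and $\Lambda=n^{O(1)}$ such that:*

(a) *$O(n\log n)$ suitably chosen evaluations exclude all $\delta$-feasible points. In particular, $\sigma(\infty)=O(n\log n)$.*

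(b) *With probability at least $1/4$, the method needs $\Omega(n^{1+r/2}/\log n)$ evaluations to show infeasibility.*

*Proof.* We may assume $k=(r^2+5r+2)/2$. Let

$$
V=\{1,\dots,n\}^r\times\{1,\dots,n\},\qquad J=\{1,\dots,n\}^r\times\{-rn,\dots,n\}.
$$

For $v=(w,y)\in\mathbb R^{r+1}$ and $h=(s,b)\in J$, put $\rho_h(v)=y-b-s^\top w/n$. Let $\varphi(v)\in\mathbb R^k$ list all monomials of degree one and two in $v$ except $y^2$. There are affine functions $a_h$ with

$$
a_h(\varphi(v))=y^2-\rho_h(v)^2\quad\text{for all }v\in\mathbb R^{r+1}.
$$

We say that $h$ *covers* $v$ if $|\rho_h(v)|<1$. Every $v\in V$ is covered by at least $n^r$ indices, since for each $s$ we can take $b=\lfloor y-s^\top w/n\rfloor$.

*The instance.* Let $c=0$, and let $X$ describe, using binary variables, the finite set $\{(\varphi(v),y^2-2):v\in V\}$. Put $j=\lceil n^{r/2}\rceil$. Let $f_0(x)$ be the mean of the $j$ largest values $a_h(x)$, which is a convex function. Let $I(x)$ be a set of $j$ indices attaining these values, with fixed tie-breaking.

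Form $Z\subseteq J$ by including each index independently with probability $\theta=n^{-r}\ln(4|V|)$, and set

$$
f=\max\Big\{f_0,\ \max_{h\in Z}a_h\Big\}.
$$

The domain is the cube of half-width $(r+1)n^2$ around the origin. After scaling it to $B$, Assumption 1 holds with $\Lambda=n^{O(1)}$, independently of $Z$. Since $f_0(\varphi(v))>y^2-1$ on $V$, all points of $X$ lie below the graph, and the instance is infeasible.

If $f(x)=f_0(x)$, the oracle returns the mean of the $a_h$ over $I(x)$ as its tangent. Otherwise it returns the first active $a_h$ with $h\in Z$. Every $h$ with $a_h(x)>f_0(x)$ belongs to $I(x)$, so the answer depends on $Z$ only through $Z\cap I(x)$.

*The certificate.* Call $Z$ *good* if every point of $V$ is covered by an index in $Z$ and $|Z|\le4\theta|J|=O(n\log n)$. By a union bound and Markov's inequality, each condition fails with probability at most $1/4$.

For $h\in Z$, let $x_h$ be the mean of $\varphi$ over the $r+1$ zeros of $\rho_h$ whose $w$-part is zero or a standard unit vector. No other $\rho_{h'}$ vanishes at all these zeros. Hence $a_h$ is the unique largest piece at $x_h$, and since $j\ge2$, the oracle returns it. If $Z$ is good, evaluation at these points gives $L(\varphi(v))>y^2-1$ on $V$. This proves (a) for every good $Z$.

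*The effect of one tangent.* A tangent *excludes* $v\in V$ if its value at $\varphi(v)$ exceeds $y^2-2$. By Lemma 4, the method must exclude every $v\in V$. A single $a_h$ excludes at most three points for each $w$, and hence at most $3n^r$ points.

Let $A\ne\emptyset$ be the set excluded by the mean over some $I\subseteq J$ with $|I|=j$. Then

$$
\sum_{h\in I}\rho_h(v)^2<2j\quad\text{for all }v\in A.\tag{9}
$$

For fixed $w$, this confines $y$ to an interval of length $2\sqrt2$. Thus each $w$ occurs at most three times in $A$.

Let $\mu_s$ be the number of indices in $I$ with first part $s$. Any $\mu$ reals with mutual distances at least one have a sum of squares of at least $(\mu^3-\mu)/12$. So (9), applied to one $v\in A$, gives $\sum_s\mu_s^2\le\sum_s\mu_s^3\le25j$.

Now consider

$$
E=\sum_{v\in A}\sum_{h\in I}\exp\big(2\pi\mathrm i\,\rho_h(v)/9\big).
$$

By (9) and $\cos t\ge1-t^2/2$,

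$$
\operatorname{Re}E\ge(1-4\pi^2/81)|A|j\ge|A|j/2.
$$

Collecting terms gives

$$
E=\sum_{w,s}\xi_w\zeta_s\exp\big(-2\pi\mathrm i\,s^\top w/(9n)\big),\qquad \|\xi\|_2^2\le3|A|,\quad\|\zeta\|_2^2\le25j.
$$

The matrix of this bilinear form is a submatrix of the Fourier matrix of $(\mathbb Z/9n\mathbb Z)^r$, whose norm is $(9n)^{r/2}$. Therefore $|A|j/2\le(9n)^{r/2}\sqrt{75|A|j}$, that is, $|A|\le300(9n)^r/j$.

*The count.* The first $T$ evaluations inspect the membership in $Z$ of at most $jT$ indices. Each newly inspected index belongs to $Z$ with probability $\theta$, independently of the past. The expected number of excluded points is thus at most

$$
T\big(3n^r\theta j+300(9n)^r/j\big)=O(Tn^{r/2}\log n).
$$

Let $T$ be a sufficiently small constant multiple of $n^{1+r/2}/\log n$. By Markov's inequality, all $n^{r+1}$ points are excluded with probability at most $1/4$. So, with probability at least $1/4$, the set $Z$ is good and $T$ evaluations do not suffice. Averaging over $Z$ yields a fixed good $Z$ for which (b) holds. □

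On these instances $\lambda=O(\log n)$. An evaluation bound of the form $\sigma^\beta\lambda^{O(1)}$ for a certifying method therefore requires $\beta\ge1+r/2$. For $r=1$ and $k=4$, this matches the exponent $\alpha=3/2$ of Theorem 2. Larger $r$ shows that the exponent must grow with $k$.

## 6. Conclusions

We have extended the termination theorem of [12] to multivariate convex black boxes with bounded subgradients and bounded the effort in terms of the smallest certificate. Up to logarithmic factors, the number of evaluations per function is at most linear in the certificate size for $k\le2$. For $k=4$, the optimal exponent among certifying methods is $3/2$.

We have not determined the optimal exponent for $k=3$, where our upper bound is $3/2$, or for $k\ge5$. Nor have we optimized the logarithmic factors or the dependence on $|\mathcal D|$. The analysis counts evaluations and master problems only. The selection rule (4) is a finite computation that needs no simulation, but we give neither an efficient implementation of it nor numerical results.
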